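# The price of ignoring dependence for Markov chains with maximal correlation below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider procedures which are designed for independent data, do not use the order of the observations, and are applied to a stationary Markov chain $(Z_i)$. The maximal correlation between consecutive states is assumed to be below one. Let $k$ be the transition density with respect to the marginal law. We prove that one plus the relative entropy of the unordered sample with respect to an iid. sample has the exact order
$$H_n=n\,\mathbb E\log\big(1+k(Z_0,Z_1)/n\big).$$
The constants depend only on the correlation bound, and no moment condition on $k$ is needed. Hence an iid. oracle inequality for such a procedure, with an exponential deviation term, remains valid in expectation with the same leading term and a remainder of order $H_n/n$. This order cannot be improved in general. We apply the result to density estimation and Gaussian regression driven by such a chain, over a Sobolev ellipsoid of smoothness $p>1/2$. The symmetric estimators which are minimax with exponential deviations for iid. data all keep their rate if and only if $H_n=O(n^{1/(2p+1)})$.

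## 1 Introduction

We ask how much is lost when a method built for independent observations is applied without change to dependent observations $Z_1,\dots,Z_n$. The question is usually answered for one estimator at a time, by redoing its analysis with covariance inequalities and coupling. Examples are Viennet (1997), Lerasle (2011) and Ammous, Dedecker and Duval (2023).

Asin and Johannes (2016) show that a data-driven orthogonal series estimator attains the iid. rate under sufficiently fast $\beta$-mixing, although its penalty does not involve the mixing coefficients. This rests on their conditions (D1) and (D2), which require square integrable joint densities of pairs of observations. Their result raises two questions. Can the law of a pair control the effect of dependence on *all* procedures which ignore the order? And what happens without square integrability? The second question matters because square integrability excludes every copula with tail dependence (Beare, 2010).

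We answer both questions for stationary Markov chains with maximal correlation at most $\rho<1$. Let $D_n$ be the relative entropy of the randomly permuted sample with respect to an iid. sample with the same marginal. Up to constants, $D_n/n$ is the largest amount by which dependence can worsen an iid. bound with exponential deviations. Our main result is
$$C^{-1}H_n\le 1+D_n\le CH_n\qquad\text{for all }n\ge2,$$
where $C$ depends on $\rho$ only. In particular, the chain and its state space may change with $n$. The entropy of the ordered sample is linear in $n$. In contrast, $H_n$ is logarithmic for Clayton copula chains and has order $n^{2-q}$ if $k$ has tail index $q\in(1,2)$. The square integrable case is the one in which $H_n$ stays bounded.

That smoothing weakens dependence is known as whitening by windowing (Hart, 1996). Neumann (1998) couples a weakly dependent sample with an iid. sample so that the two point sets nearly agree, and applies this to kernel estimators. Lecestre (2023) measures the effect of dependence on $\rho$-estimators by the relative entropy of the ordered sample or of subsamples.

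The closest results on permuted samples concern independent units. Han and Niles-Weed (2024) treat independent, non-identically distributed variables. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) treat iid. pairs whose matching is lost. These works bound a $\chi^2$-divergence, and we borrow the cycle index computation of Bai and Hsing. To our knowledge, the order of $D_n$ for chains without a square integrable transition density has not been determined before. Our results need the Markov property, so they do not contain those of Asin and Johannes for general mixing sequences.

Section 2 gives the assumptions and relates the price of dependence to $D_n$. Section 3 collects the deviation bounds for independent data which we transfer. Section 4 contains the main theorem, its key arguments and its consequences for density estimation and regression. The proofs are in the Appendix.

## 2 Model assumptions and notations

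### 2.1 Assumptions and notations

We work under two assumptions.

**(A1)** $(Z_i)_{i\in\mathbb Z}$ is a strictly stationary Markov chain on a standard Borel space $E$, with marginal law $\mu$.

**(A2)** There is $\rho\in(0,1)$ such that $\operatorname{Corr}(g(Z_0),h(Z_1))\le\rho$ for all non-constant $g,h\in L^2(\mu)$.

Let $K$ be the transition operator and $Gh=Kh-\int h\,d\mu$. Then (A2) means $\|G\|_{\rm op}\le\rho$. Integrals without a differential are taken with respect to $\mu$ or $\mu\otimes\mu$, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $c$ for numerical constants and $C$ for constants depending on $\rho$ only. Both may change from line to line.

Let $k$ be the density of $(Z_0,Z_1)$ with respect to $\mu\otimes\mu$, and define
$$H_n:=n\int k\log(1+k/n).$$
If there is no density, we set $H_n=\infty$. Jensen's inequality gives $H_n\ge\log2$, and $H_n$ increases to $\|k\|^2$ as $n\to\infty$.

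**Illustration 1.** Suppose that $(\mu\otimes\mu)(k>t)\asymp t^{-q}$ as $t\to\infty$. Integration by parts gives
$$H_n\asymp1\ \ (q>2),\qquad H_n\asymp\log n\ \ (q=2),\qquad H_n\asymp n^{2-q}\ \ (1<q<2).$$
The following chains have a uniform marginal on $[0,1]$, and their densities are not square integrable.

**(c)** The Clayton copula with parameter $\theta>0$ has density
$$k(x,y)=(1+\theta)(xy)^{-\theta-1}(x^{-\theta}+y^{-\theta}-1)^{-2-1/\theta}.$$
For $x\le y$ this has order $x^\theta y^{-\theta-1}$, so $q=2$. The chain is reversible and geometrically ergodic (Chen, Wu and Yi, 2009), which implies (A2) (Roberts and Rosenthal, 1997).

**(w)** Let $1<q<2$ and $\alpha=1-1/q$. The random walk modulo one with step density $\alpha x^{\alpha-1}$ on $(0,1)$ has tail index $q$. Since $k\ge\alpha$, it satisfies (A2) with $\rho=1-\alpha$.

### 2.2 Observations

In the applications, $(U_i)$ is a chain with uniform marginal on $[0,1]$ which satisfies (A1) and (A2) and has a transition density $k$. Let $\{1,\varphi_1,\varphi_2,\dots\}$ be the trigonometric basis. For $p>1/2$ and $r>0$ put
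$$\mathcal E=\Big\{\sum_{j\ge1}h_j\varphi_j:\ \sum_{j\ge1}j^{2p}h_j^2\le r^2\Big\},\qquad R_n=n^{-2p/(2p+1)}.$$
The functions in $\mathcal E$ are uniformly bounded.

**Non-parametric regression.** We observe $(Y_i,U_i)$ with $Y_i=f(U_i)+\sigma\xi_i$ and $f\in\mathcal F:=\mathcal E$. The $\xi_i$ are iid. standard normal and independent of the design. The chain $(U_i,\xi_i)$ has the same $\rho$ and $H_n$ as $(U_i)$.

**Non-parametric density estimation.** We observe $X_i=F^{-1}(U_i)$, where $F$ is the distribution function of $f\in\mathcal F:=\{1+h\ge0:h\in\mathcal E\}$.

In both models $R_n$ is the minimax rate for iid. observations.

### 2.3 Methodology and background

A statistic is *symmetric* if it is invariant under permutations of the observations. Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, independent of the chain, and let $\zeta_i=Z_{\pi(i)}$. Denote the law of $(\zeta_1,\dots,\zeta_n)$ by $Q_n$, and put
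$$P_n=\mu^{\otimes n},\qquad L_n=dQ_n/dP_n,\qquad D_n=\operatorname{KL}(Q_n\,\|\,P_n).$$
Many results for independent data have the form
$$P_n(T>R+vx/n)\le e^{-x}\qquad\text{for all }x\ge0,\tag{2.1}$$
where $T$ is the loss of a symmetric procedure, $R$ is an oracle risk and $v>0$. See, for instance, Massart (2007) or Baraud, Birgé and Sart (2017). The classical variational formula for the entropy shows that $D_n$ determines what remains of such a bound under dependence.

**Lemma 2.1.** *If $T$ is symmetric and satisfies (2.1), then*
$$\mathbb E\,T(Z_1,\dots,Z_n)\le R+2v(D_n+\log2)/n.$$
*If $L_n$ exists, then $T=R+(v/n)\log_+L_n$ satisfies (2.1) and has expectation at least $R+vD_n/n$.*

It remains to evaluate $D_n$. The difficulty is that $L_n$ is an average of $n!$ products, one for each path through the sample.

## 3 Independent observations

In this section the $U_i$ are iid. We call a sequence of symmetric estimators $\hat f$ *deviation-optimal* if it satisfies the following condition.

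**(C)** There is $\kappa<\infty$ such that $\mathbb P\big(\|\hat f-f\|^2>\kappa(R_n+x/n)\big)\le e^{-x}$ for all $f\in\mathcal F$, $n\ge2$ and $x\ge0$.

The two assertions of this section follow from standard arguments.

**Proposition 3.1.** *In both models there are deviation-optimal estimators with values in $\mathcal F$.*

**Fully data-driven estimator.** In the density model let $\hat f_m=1+\sum_{j\le m}\big(n^{-1}\sum_i\varphi_j(X_i)\big)\varphi_j$ and $\mathrm{pen}_m=72m/n$. For independent data, Asin and Johannes (2016) select
$$\tilde m=\arg\min_{1\le m\le n}\Big\{\max_{m\le l\le n}\big(\|\hat f_l-\hat f_m\|^2-\mathrm{pen}_l\big)+\mathrm{pen}_m\Big\}.$$

**Proposition 3.2.** *There is $\kappa=\kappa(p,r)$ such that, for iid. observations and all $f\in\mathcal F$ and $x\ge0$,*
$$\mathbb P\big(\|\hat f_{\tilde m}-f\|>\kappa(R_n^{1/2}+xn^{-1/2})\big)\le e^{-x}.$$

## 4 Dependent observations

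### 4.1 The entropy of the unordered sample

**Theorem 4.1.** *Under (A1) and (A2) there is a constant $C$, depending on $\rho$ only, such that*
$$C^{-1}H_n\le1+D_n\le CH_n\qquad\text{for all }n\ge2.$$

Together with Lemma 2.1 this gives the price of ignoring the dependence.

**Corollary 4.2.** *Assume (A1) and (A2) and let $n\ge2$. Every symmetric $T$ satisfying (2.1) obeys*
$$\mathbb E\,T(Z_1,\dots,Z_n)\le R+CvH_n/n.$$
*If $k$ exists, some such $T$ has expectation at least $R+v(C^{-1}H_n-1)/n$.*

**Remark 2.** Two choices of $T$ are worth recording.

- For a symmetric event $A$, the choice $T=\mathbb 1_A\log(1/P_n(A))$ gives $Q_n(A)\le CH_n/\log(1/P_n(A))$.
- Suppose a symmetric estimator satisfies $P_n(\|\hat f-f\|>r_n+\sqrt{vx/n})\le e^{-x}$ for all $x\ge0$. The choice $T=(\|\hat f-f\|-r_n)_+^2$ bounds its root mean squared error under the chain by $r_n+\sqrt{CvH_n/n}$. For fixed $v$, even the constant in $r_n$ is preserved when $H_n=o(nr_n^2)$.

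The upper bounds also hold for hidden Markov models, with $\rho$ and $H_n$ taken from the hidden chain, because relative entropy decreases under Markov kernels.

**Remark 3.** Neither assumption can be dropped. The chain which alternates between two states has $H_n\le2$ and $D_n\sim\frac12\log n$. For the Markov property, concatenate independent blocks which are, with equal probability, a single uniform variable or a triple $(V,V',V+V'\bmod1)$ with $V,V'$ independent and uniform. The stationary version is pairwise independent, so $k=1$. Nevertheless $D_n=\infty$ for $n\ge3$.

The upper bound in Theorem 4.1 has two key arguments. The first concerns square integrable kernels. Let $L_1^*=1$, and for $n\ge2$ let
$$L_n^*(z)=\frac1{(n-2)!}\sum_{\sigma(1)=1,\ \sigma(n)=n}\ \prod_{i=1}^{n-1}k(z_{\sigma(i)},z_{\sigma(i+1)}),$$
where the sum runs over permutations. We call $L_n^*$ the *pinned density*. It is the density of the sample when only its interior is shuffled.

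**Lemma 4.3.** *Assume (A1), (A2) and $\chi:=\|k-1\|<\infty$. Then for all $n\ge1$*
$$\mathbb E\big(\log L_n^*(Z_1,\dots,Z_n)-C\chi^2\big)_+^4\le C(1+\chi^2).$$

To prove it we split a path into three matchings and separate them by a trace identity. This reduces the problem for $K$ to the same problem for $K^2$.

The second argument extracts a square integrable part from an arbitrary kernel. Truncation alone does not suffice, since the renormalised truncated kernel may have maximal correlation one. We therefore also damp the states near the removed transitions, in the spirit of expander pruning (Saranurak and Wang, 2019).

**Lemma 4.4.** *Assume (A1), (A2) and $H_n<\infty$. There is a kernel $0\le k^\circ\le k$ whose mass $\vartheta=\int k^\circ$ satisfies $n(1-\vartheta)\le CH_n$, and for which one of the following holds.*

1. *$k^\circ=0$.*
2. *$\vartheta\ge1/2$, and the probability measure $\vartheta^{-1}k^\circ\,\mu\otimes\mu$ has maximal correlation at most $\rho^\circ<1$, where $\rho^\circ$ depends on $\rho$ only. Its density with respect to the product of its marginals has squared $L^2$ norm at most $8H_n$.*

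The transitions governed by $k-k^\circ$ join the observations into clusters. Revealing these clusters costs entropy $O(H_n)$, and the clusters form a Markov chain to which Lemma 4.3 applies. For the lower bound we predict one observation from a random half of the others.

### 4.2 Non-parametric density estimation and regression

We return to the models of Section 2.2 with dependent $(U_i)$.

**Theorem 4.5.** *The following holds in each of the two models, with constants independent of $n\ge2$.*

1. *Every deviation-optimal sequence satisfies $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\lesssim R_n+H_n/n$.*
2. *Some deviation-optimal sequence satisfies $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\gtrsim R_n+H_n/n$.*

*Hence all deviation-optimal sequences keep the rate $R_n$ if and only if $H_n=O(n^{1/(2p+1)})$.*

In case (c) of Illustration 1 this condition holds for every $p$. In case (w) it holds exactly when $q\ge2-1/(2p+1)$. The estimator in part 2 is constructed for the given chain. It shows what can be deduced from (C) alone, and a particular estimator may do better.

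**Fully data-driven estimator.** Proposition 3.2 and Corollary 4.2, applied with $T=\|\hat f_{\tilde m}-f\|$ and $v=\kappa\sqrt n$, give the next bound.

**Corollary 4.6.** *In the density model of Section 2.2,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f_{\tilde m}-f\|\le\kappa\big(R_n^{1/2}+CH_nn^{-1/2}\big).$$

For Clayton chains the estimator with its iid. penalty thus attains the rate $R_n^{1/2}$, in first moment, for all $p>1/2$ simultaneously.

**Conclusions and perspectives.** For Markov chains satisfying (A2), one functional of the law of two consecutive states determines the worst effect of dependence on symmetric procedures with exponential deviations. We have not determined the best dependence of the constants on $\rho$. Remark 3 shows that an extension to general mixing sequences must involve more than pairs.

## A Appendix: Proofs of Section 2

**Proof of Lemma 2.1.** A symmetric statistic has the same law under the chain as under $Q_n$. Let $S=n(T-R)_+/v$. By (2.1) we have $\int e^{S/2}dP_n\le2$. The variational formula gives $\int (S/2)\,dQ_n\le D_n+\log2$, which is the first claim. The second follows from $P_n(L_n>e^x)\le e^{-x}$ and $\int\log_+L_n\,dQ_n\ge D_n$. ∎

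## B Appendix: Proofs of Section 3

Here $\kappa$ denotes constants depending on $p$, $r$ and $\sigma$.

**Proof of Proposition 3.1.** The $\delta$-entropy of $\mathcal E$ in $L^2$ is $O(\delta^{-1/p})$. Hence $\mathcal F$ contains an $R_n^{1/2}$-net $\mathcal N$ with $\log|\mathcal N|\le\kappa nR_n$. Let $\hat f$ minimise over $\mathcal N$ the contrast
$$\Gamma(g)=\|g\|^2-\frac2n\sum_ig(X_i)\qquad\text{or}\qquad\Gamma(g)=\frac1n\sum_i(Y_i-g(U_i))^2,$$
according to the model. Choose $g_0\in\mathcal N$ with $\|g_0-f\|^2\le R_n$.

The difference $\Gamma(g)-\Gamma(g_0)$ is an iid. average with mean $\|g-f\|^2-\|g_0-f\|^2$. Since $\mathcal F$ is uniformly bounded, its terms satisfy Bernstein's moment condition with variance factor $\kappa\|g-g_0\|^2$ and scale $\kappa$. So with probability at least $1-e^{-x}$, for all $g\in\mathcal N$,
$$\Gamma(g)-\Gamma(g_0)\ge\|g-f\|^2-R_n-\tfrac14\|g-g_0\|^2-\kappa(\log|\mathcal N|+x)/n.$$
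At $g=\hat f$ the left side is non-positive. Since $\|g-g_0\|^2\le2\|g-f\|^2+2R_n$, condition (C) follows. ∎

**Proof of Proposition 3.2.** Let $f_l=\mathbb E\hat f_l$. Lemma 2.1 of Asin and Johannes (2016), which is due to Comte and Johannes (2012), states that for every $m\le n$
$$\|\hat f_{\tilde m}-f\|^2\le85\max(\|f-f_m\|^2,\mathrm{pen}_m)+42\max_{m\le l\le n}\big(\|\hat f_l-f_l\|^2-\mathrm{pen}_l/6\big)_+.$$
We use Talagrand's inequality in the following form (Bousquet, 2002). Let $S$ be the supremum of the absolute centred empirical means over a countable class of functions bounded by $b$, with variances at most $v$. Then $S\le2\mathbb ES+c(\sqrt{vx/n}+bx/n)$ with probability at least $1-e^{-x}$.

For $S=\|\hat f_l-f_l\|$ and $l\le n$ we have $\mathbb ES\le\sqrt{2l/n}$, $v\le\|f\|_\infty$ and $b\le\sqrt{2n}$. Replace $x$ by $x+2\log(l+1)$ and take a union bound. With probability at least $1-e^{-x}$, for all $l\le n$,
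$$\|\hat f_l-f_l\|^2\le\frac{10l}n+\frac{\kappa(1+x+2\log(l+1))^2}n\le\frac{12l}n+\frac{\kappa(1+x)^2}n.$$
The choice $m=\lceil n^{1/(2p+1)}\rceil$ completes the proof. ∎

## C Appendix: Proofs of Section 4

If $(Z_0,Z_1)$ has no density, then $Q_n$ charges a $P_n$-null set and $D_n=H_n=\infty$. We therefore assume that $k$ exists. For $z\ge0$ we have
$$\log(1+z)\le\int_1^\infty\min(1,z/t)\frac{dt}t\le2\log(1+z),\qquad\min(1,z)\le2\log(1+z).\tag{C.1}$$
Indeed, the integral equals $z$ for $z\le1$ and $1+\log z$ for $z\ge1$. Consequently the function $\eta(s)=\int k\min(1,k/s)$ satisfies
$$\int_{k>s}k\le\eta(s),\quad\|k\wedge s\|^2\le s\eta(s),\quad n\eta(n)\le2H_n,\quad n\int_1^\infty\eta(nt)\frac{dt}t\le2H_n.\tag{C.2}$$

### C.1 Proof of Lemma 4.3

Fix $N\ge1$. A permutation $\sigma\in\mathfrak S_N$ acts by an orthogonal map $O_\sigma$ on $\{x\in\mathbb R^N:\sum x_i=0\}$. Let $\Lambda_\sigma$ be the induced orthogonal map on the exterior algebra of this space, so that $\Lambda_{\tau\sigma}=\Lambda_\tau\Lambda_\sigma$. Let $J$ be multiplication by $(-1)^j$ in degree $j$.

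We have $\det(I-tO_\sigma)=(1-t)^{-1}\prod(1-t^\ell)$, where $\ell$ runs through the cycle lengths of $\sigma$. This yields the classical identities
$$\begin{aligned}\operatorname{tr}\Lambda_\sigma&=\det(I+O_\sigma)=\tfrac12\prod\big(1-(-1)^\ell\big),\\ \operatorname{tr}(J\Lambda_\sigma)&=\det(I-O_\sigma)=N\,\mathbb 1\{\sigma\text{ is an $N$-cycle}\}.\end{aligned}\tag{C.3}$$
For $x,y\in E^N$ define the matrix
$$M(x,y)=\frac1{N!}\sum_\sigma\prod_{i=1}^Nk(x_i,y_{\sigma(i)})\,\Lambda_\sigma.$$
Its Frobenius norm $|M|$ is invariant under separate permutations of $x$ and $y$. Its entry in degree zero is $M^{(0)}=\frac1{N!}\sum_\sigma\prod_ik(x_i,y_{\sigma(i)})$, so $M^{(0)}\le|M|$. Let $\nu=k\,\mu\otimes\mu$ and $\gamma=2\chi^2/(1-\rho)$.

**Lemma C.1.** *If the pairs $(x_i,y_i)$ are iid. with law $\nu$, then $\mathbb E(e^{-\gamma}|M|-1)_+\le\sqrt\gamma$.*

**Proof.** We first work under $\mu^{\otimes2N}$, with expectation $\mathbb E_0$. The mean of $\prod_ik(x_i,y_{\sigma(i)})k(x_i,y_{\tau(i)})$ factorises over the cycles of $\tau^{-1}\sigma$. A cycle of length $\ell$ contributes $\operatorname{tr}(KK^*)^\ell=1+t_\ell$, where $0\le t_\ell=\operatorname{tr}(GG^*)^\ell\le\chi^2\rho^{2\ell-2}$. Hence
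$$\mathbb E_0|M|^2=\frac1{N!}\sum_\sigma\operatorname{tr}\Lambda_\sigma\prod(1+t_\ell).$$
By (C.3) and the generating function of the cycle index, this is the coefficient of $z^N$ in
$$\frac12\,\frac{1+z}{1-z}\,\exp\Big(2\sum_{\ell\text{ odd}}\frac{t_\ell z^\ell}\ell\Big).$$
The factor in front of the exponential is $\frac12+z+z^2+\cdots$, and the exponential has non-negative coefficients. Thus $\mathbb E_0|M|^2\le\exp(2\sum_\ell t_\ell)\le e^\gamma$.

The mean $\bar M=\mathbb E_0M$ is the matrix belonging to $k=1$, so the same formula gives $|\bar M|=1$. Therefore $\mathbb E_0|M-\bar M|^2\le e^\gamma-1$. By the invariance of $|M|$, the expectation in the lemma equals
$$\mathbb E_0\big[M^{(0)}(e^{-\gamma}|M|-1)_+\big]\le e^{-\gamma}\,\mathbb E_0\big[|M|\,|M-\bar M|\big]\le(1-e^{-\gamma})^{1/2}\le\sqrt\gamma.\qquad∎$$

We now prove Lemma 4.3. Write $\|\cdot\|_4$ for the $L^4$ norm under the law of the chain, and put $\Psi_n(t)=\|(\log L_n^*-t)_+\|_4$. Since $k\log_+^4k\le c(k-1)^2$, we have
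$$\|\log_+k(Z_0,Z_1)\|_4\le c\chi^{1/2}.\tag{C.4}$$
In particular $\Psi_n(0)\le c\chi^{1/2}$ for $n\le3$. For $n\ge4$ let $N=\lfloor(n-1)/3\rfloor$.

*Factorisation.* Let $L'$ be the average of the path density $\prod_{i<n}k(z_i,z_{i+1})$ over those permutations of $\{2,\dots,3N\}$ which preserve residues modulo 3. Then $L_n^*$ is an average of permuted copies of $L'$. We have $\Psi_n(t)^4=\int L_n^*(\log L_n^*-t)_+^4\,dP_n$, and $x\mapsto x(\log x-t)_+^4$ is convex. Jensen's inequality gives
$$\Psi_n(t)\le\|(\log L'-t)_+\|_4.$$
Put
$$\begin{aligned}x^1&=(z_1,z_4,\dots,z_{3N-2}),&x^2&=(z_2,z_5,\dots,z_{3N-1}),\\x^3&=(z_3,z_6,\dots,z_{3N}),&x^4&=(z_{3N+1},z_4,\dots,z_{3N-2}),\end{aligned}$$
and $M_j=M(x^j,x^{j+1})$. Three matchings $\sigma_j$ from $x^j$ to $x^{j+1}$ form a single path from $z_1$ to $z_{3N+1}$ exactly when $\sigma_3\sigma_2\sigma_1$ is an $N$-cycle. These are the $N!^2(N-1)!$ paths occurring in $L'$. By (C.3),
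$$L'=\operatorname{tr}(JM_3M_2M_1)\prod_{i=3N+1}^{n-1}k(z_i,z_{i+1})\le|M_1||M_2||M_3|\prod_{i=3N+1}^{n-1}k(z_i,z_{i+1}).\tag{C.5}$$
The last product has at most two factors.

*Recursion.* Evaluated at the sample, $|M_j|$ is a symmetric function of the $N$ pairs $(Z_{3i+j},Z_{3i+j+1})$, $0\le i<N$. These pairs form a stationary Markov chain with marginal $\nu$. Its transition density is the kernel of $K^2$, evaluated at the end of one pair and the start of the next. Its parameters therefore satisfy $\chi'\le\rho\chi$ and $\rho'\le\rho^2$. Let $\ell^*$ be its pinned density for $N$ observations, and let $\Psi_N'$ be the corresponding function.

For $s\ge0$ let $y=(\log|M_j|-\gamma-2s)_+$. On $\{\ell^*\ge e^{s+y/2}\}$ we have $y\le2(\log\ell^*-s)_+$. On the complement we use $y^4e^{y/2}\le c(e^y-1)$ and Lemma C.1:
$$\mathbb E\big[y^4;\,\ell^*<e^{s+y/2}\big]\le e^s\!\int y^4e^{y/2}\,d\nu^{\otimes N}\le c\int(e^{-\gamma}|M|-1)_+\,d\nu^{\otimes N}\le c\sqrt\gamma.$$
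Thus $\|y\|_4\le2\Psi_N'(s)+c\gamma^{1/8}$. With (C.4) and (C.5) we obtain
$$\Psi_n(3\gamma+6s)\le6\Psi_N'(s)+c(\gamma^{1/8}+\chi^{1/2}).$$
Iterate this inequality until at most three observations remain. After $j$ steps the parameters satisfy $\rho_j\le\rho^{2^j}$ and $\chi_j\le\rho^{2^j-1}\chi$. With $\gamma_j=2\chi_j^2/(1-\rho)$ it follows that
$$\Psi_n\Big(3\sum_{j\ge0}6^j\gamma_j\Big)\le c\sum_{j\ge0}6^j(\gamma_j^{1/8}+\chi_j^{1/2})\le C(\chi^{1/4}+\chi^{1/2}).$$
The argument on the left is at most $C\chi^2$, and $\Psi_n$ is non-increasing. This proves the lemma. ∎

### C.2 Proof of Lemma 4.4

Let $A$ be the operator with kernel $a=k\wedge n$, and let $\varepsilon=\int(k-a)$. By (C.2), $n\varepsilon\le2H_n$ and $\|a\|^2\le2H_n$.

*A gap for $A$.* Let $S$ and $S'$ be the kernels of $A^*A$ and $K^*K-A^*A$. Both are symmetric and non-negative, and their sum is a Markov kernel. For $h\in L^2(\mu)$,
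$$\begin{aligned}\|h\|^2-\|Kh\|^2&=\tfrac12\int(S+S')(x,y)\,(h(x)-h(y))^2\\&\le\int S(x,y)(h(x)-h(y))^2+2\int S'(x,y)h(x)^2\\&=2(\|h\|^2-\|Ah\|^2).\end{aligned}$$
For centred $h$ the left side is at least $(1-\rho^2)\|h\|^2$. So the second singular value of $A$ is at most $\bar\rho=\sqrt{(1+\rho^2)/2}$. Put $\lambda=(1+\bar\rho)/2$ and $\delta=1-\lambda$, and note that $\rho+\delta\le\lambda$.

If $\sqrt\varepsilon>\delta^2/2$, we take $k^\circ=0$. Then $n(1-\vartheta)=n\le4n\varepsilon/\delta^4\le CH_n$. From now on assume $\sqrt\varepsilon\le\delta^2/2$.

*Damping.* Starting from $\alpha_0=\beta_0=1$, define
$$\alpha_{j+1}=\min(1,A\beta_j/\lambda),\qquad\beta_{j+1}=\min(1,A^*\alpha_j/\lambda).$$
These functions decrease to limits satisfying $\lambda\alpha\le A\beta$ and $\lambda\beta\le A^*\alpha$. We claim that
$$\|1-\alpha_j\|\le\sqrt\varepsilon/\delta,\qquad\int(1-\alpha_j)\le\varepsilon/(2\delta^3),$$
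and likewise for $\beta_j$. Suppose this holds for $j$, and put $w=(1-A1)+G(1-\beta_j)$. The function $1-A1$ takes values in $[0,1]$ and has integral $\varepsilon$. Hence
$$\|w\|\le\sqrt\varepsilon(1+\rho/\delta)\le\lambda\sqrt\varepsilon/\delta.$$
Moreover $A(1-\beta_j)\le K(1-\beta_j)$ and $\int(1-\beta_j)\le\sqrt\varepsilon/\delta\le\delta/2$. Therefore
$$\lambda(1-\alpha_{j+1})=(\lambda-A\beta_j)_+\le(w-\delta/2)_+\le\min\big(|w|,\,w^2/(2\delta)\big).$$
This proves the claim for $\alpha_{j+1}$. The argument for $\beta_{j+1}$ is the same.

Set $k^\circ(x,y)=\alpha(x)a(x,y)\beta(y)$. Then
$$1-\vartheta\le\varepsilon+\int(1-\alpha)+\int(1-\beta)\le2\varepsilon/\delta^3\le1/2,$$
and so $n(1-\vartheta)\le CH_n$. The marginals of $k^\circ$ are $u=\alpha A\beta\ge\lambda\alpha^2$ and $v=\beta A^*\alpha\ge\lambda\beta^2$.

The conditional expectation operator of $\vartheta^{-1}k^\circ\mu\otimes\mu$ has the same non-zero singular values as the kernel $k^\circ(x,y)/\sqrt{u(x)v(y)}$ on $L^2(\mu)$, where $0/0=0$. This kernel is $a$ multiplied on each side by a function bounded by $\lambda^{-1/2}$. Its second singular value, which is the maximal correlation, is thus at most $\rho^\circ=\bar\rho/\lambda<1$. Its squared Hilbert–Schmidt norm is at most $\|a\|^2/\lambda^2\le8H_n$. ∎

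### C.3 Proof of Theorem 4.1

Both bounds use the following description of pairs.

**Lemma C.2.** *Let $s>0$ and $a=k\mathbb 1\{k\le s\}$. Put $a_1(x)=\int a(x,\cdot)$, $a_2(x)=\int a(\cdot,x)$ and*
$$\Omega_i=\{k(Z_{i-1},Z_i)\le s,\ k(Z_i,Z_{i+1})\le s\}.$$
*Then $\mathbb P(\Omega_i^c)\le2\int_{k>s}k$. For $\ell\ne0$, the law of $(Z_i,Z_{i+\ell})$ restricted to $\Omega_i$ has density $a_1(x)a_2(x)+e_\ell(x,y)$, where*
$$e_\ell\ge-1,\qquad\int e_\ell(x,\cdot)=0,\qquad\|e_\ell\|\le\rho^{|\ell|-1}\|a\|.$$
*For $\ell=1$ this density is $a_2(x)a(x,y)$.*

**Proof.** The first claim is a union bound. For $\ell\ge1$ the Markov property gives the density $a_2(x)\,(K^*)^{\ell-1}[a(x,\cdot)](y)$. Hence
$$e_\ell(x,\cdot)=a_2(x)(G^*)^{\ell-1}[a(x,\cdot)-a_1(x)].$$
The assertions follow from $0\le a_1,a_2\le1$ and the non-negativity of the density. For $\ell<0$ reverse time. ∎

**Proof of the upper bound.** We may assume $H_n<\infty$. Take $k^\circ$ from Lemma 4.4 and put $k^\bullet=k-k^\circ$.

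Edge $i$ joins the times $i$ and $i+1$. Given the chain, declare the edges independently *weak* with probability $(k^\circ/k)(Z_i,Z_{i+1})$, and *strong* otherwise. Let $b$ be the number of strong edges among $1,\dots,n-1$. Then $\mathbb Eb\le n(1-\vartheta)\le CH_n$. The weak edges cut $\{1,\dots,n\}$ into $m=n-b$ intervals.

*Step 1: revealing the strong edges.* After shuffling, these intervals become $m$ directed paths which partition the labels. Let $\Theta$ consist of these paths and, if $m\ge2$, of the information which path is first and which is last. The joint density of $(\zeta,\Theta)$ is
$$g(z,\theta)=\frac{(m-2)!}{n!}\,\Xi(z,\theta)\prod_{(i,j)\in\theta}k^\bullet(z_i,z_j).$$
Here the product runs over the edges of the paths. The factor $\Xi$ is the average, over the orderings of the $m-2$ inner paths, of the product of the $m-1$ connecting factors $k^\circ$. For $m=1$, both $(m-2)!$ and $\Xi$ are read as $1$.

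Define
$$W(z)=\prod_{i=1}^n\Big(1+\frac1n\sum_{j\ne i}k^\bullet(z_i,z_j)\Big),\qquad w(z,\theta)=\frac{(m-2)!}{m!\,W(z)}\prod_{(i,j)\in\theta}\frac{k^\bullet(z_i,z_j)}n.$$
Each label has at most one successor in $\theta$, and there are $m!/(m-2)!$ choices of a first and a last path. Expanding $W$ therefore shows that $\sum_\theta w(z,\theta)\le1$. Since $\sum_\theta g(z,\theta)=L_n(z)$, the log-sum inequality gives $D_n\le\mathbb E\log(g/w)(\zeta,\Theta)$.

Now $g/w=W\,\Xi\,n^bm!/n!$, and $n!/m!\ge(n!)^{b/n}\ge(n/e)^b$. Hence
$$D_n\le\mathbb E\log W+\mathbb Eb+\mathbb E\log\Xi.\tag{C.6}$$

*Step 2: the term $W$.* Let $V_i=n^{-1}\sum_{j\ne i}k^\bullet(Z_i,Z_j)$. For $t\ge1$ apply Lemma C.2 with $s=nt$. By (C.2),
$$\begin{aligned}\mathbb E\min(1,V_i/t)&\le\mathbb P(\Omega_i^c)+\frac1s\sum_{j\ne i}\mathbb E\big[(k^\bullet\wedge s)(Z_i,Z_j);\Omega_i\big]\\&\le2\eta(s)+\frac{1-\vartheta}t+\frac{2\|k\wedge s\|^2}{(1-\rho)s}\le C\eta(nt)+\frac{1-\vartheta}t.\end{aligned}$$
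Integrate with respect to $dt/t$ and sum over $i$. By (C.1) and (C.2), $\mathbb E\log W\le CH_n$.

If $k^\circ=0$, then $\Xi=1$ and the proof is complete. So assume the second case of Lemma 4.4.

*Step 3: the chain of clusters.* The indicators of the weak edges have positive mean and, by (A2), geometrically decaying covariances. They therefore cut the two-sided trajectory almost surely into finite words, which we call clusters.

For a word $\omega=(x_1,\dots,x_\ell)$ write $\omega^-=x_1$, $\omega^+=x_\ell$ and $k^\bullet[\omega]=\prod_{i<\ell}k^\bullet(x_i,x_{i+1})$. Let $u,v\le1$ be the marginals of $k^\circ$, and define
$$\tilde\mu(d\omega)=\frac{v(\omega^-)\,k^\bullet[\omega]\,u(\omega^+)}\vartheta\,\mu^{\otimes\ell}(d\omega),\qquad\tilde k(\omega,\omega')=\frac{\vartheta\,k^\circ(\omega^+,\omega'^-)}{u(\omega^+)v(\omega'^-)}.$$
Fix $t$ and $j\ge1$, and condition on edge $t$ being weak. Consider the $j$ consecutive clusters of which the first ends at time $t$. Their joint density is
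$$\vartheta^{-1}v(\omega_1^-)\prod_{i\le j}k^\bullet[\omega_i]\prod_{i<j}k^\circ(\omega_i^+,\omega_{i+1}^-)\;u(\omega_j^+).$$
Their law is therefore $\prod_{i<j}\tilde k(\omega_i,\omega_{i+1})\,\tilde\mu^{\otimes j}$.

In particular the cluster ending at $t$ has law $\tilde\mu$. By the same computation, so does the cluster starting at $t+1$. Under $\tilde\mu$, the points $\omega^+$ and $\omega^-$ thus have the laws $u\mu/\vartheta$ and $v\mu/\vartheta$. It follows that the clusters form a stationary Markov chain with transition density $\tilde k$. By Lemma 4.4 its maximal correlation is at most $\rho^\circ$, and $\|\tilde k\|^2_{L^2(\tilde\mu\otimes\tilde\mu)}\le8H_n$. Lemma 4.3 yields for its pinned density
$$\mathbb E\big[(\log\tilde L_j^*(\omega_1,\dots,\omega_j)-CH_n)_+^4\ \big|\ \text{edge $t$ is weak}\big]\le CH_n.\tag{C.7}$$

*Step 4: the term $\Xi$.* Let now $\omega_1,\dots,\omega_m$ be the clusters which meet $\{1,\dots,n\}$. The first and last of them enter $\Xi$ only through $\omega_1^+$ and $\omega_m^-$. Since $k^\circ(\omega^+,\omega'^-)\le\tilde k(\omega,\omega')/\vartheta$, we have
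$$\Xi\le\vartheta^{-n}\tilde L_m^*(\omega_1,\dots,\omega_m).$$
Also $n\log(1/\vartheta)\le2n(1-\vartheta)\le CH_n$.

Put $y=(\log\tilde L_m^*-CH_n)_+$, with the constant of (C.7). If $m=1$, then $y=0$. Otherwise the first weak edge $t\ge1$ satisfies $t\le b+1$. For each fixed value of $(t,b)$, the expectation of $y^4$ on the corresponding event is at most $CH_n$ by (C.7). From $y\le(1+b)+y^4/(1+b)^3$ we obtain
$$\mathbb Ey\le1+\mathbb Eb+CH_n\sum_{i\ge0}\frac{i+1}{(1+i)^3}\le CH_n.$$
Hence $\mathbb E\log\Xi\le CH_n$. Together with (C.6) and $H_n\ge\log2$, this gives $1+D_n\le CH_n$. ∎

**Proof of the lower bound.** We may assume $D_n<\infty$. Let $I_t$ be the mutual information between $\zeta_n$ and $(\zeta_1,\dots,\zeta_t)$. It is non-decreasing in $t$. By exchangeability and the chain rule, $D_n=\sum_{t=1}^{n-1}I_t$. Fix $t=\lfloor n/2\rfloor$. Then
$$nI_t\le2D_n,\qquad 1/3\le t/n\le1/2.$$
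Let $\mathsf Q$ be the law of $(\zeta_n,(\zeta_1,\dots,\zeta_t))$, and let $\mathsf P$ be the product of its two marginals. Thus $I_t=\operatorname{KL}(\mathsf Q\|\mathsf P)$.

We use the notation of Lemma C.2 with $s=2n$, and put
$$B=\|a\|^2,\qquad\varepsilon=\int(k-a),\qquad H'=n\int(k-a)\log(1+k/n).$$
Then $H_n\le B+H'$ and $B\le2n$.

*Step 1: large values of $k$.* For $h\ge0$ we have $I_t\ge\int h\,d\mathsf Q-\int(e^h-1)\,d\mathsf P$. Choose
$$h=\log\Big(1+\frac1n\sum_{j\le t}(k-a)(\zeta_n,\zeta_j)\Big).$$
The second integral equals $t\varepsilon/n$. With probability $t/n$, independently of the chain, the time $\pi(n)+1$ is one of $\pi(1),\dots,\pi(t)$. Therefore
$$I_t\ge\frac tn\int(k-a)\big(\log(1+k/n)-1\big).$$
On $\{k>2n\}$ the logarithm exceeds $\log3>1$. It follows that
$$n\varepsilon\le H'\le cD_n.\tag{C.8}$$

*Step 2: a statistic with large mean.* Let $\bar a(x,y)=a(x,y)-a_1(x)$. Then $|\bar a|\le2n$, $\|\bar a\|^2\le B$, and $\bar a$ is centred in $y$. Define
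$$S=\sum_{j\le t}\bar a(\zeta_n,\zeta_j),\qquad\Omega=\Omega_{\pi(n)}.$$
By Lemma C.2 and $\int a\le1$, for all $\ell\ne0$,
$$\mathbb E[\bar a(Z_i,Z_{i+\ell});\Omega_i]=\int a\,e_\ell\ge-\min(1,\rho^{|\ell|-1}B)\ge-(\rho^{|\ell|-1}B)^{1/2}.$$
For $\ell=1$ we use $\int(1-a_2)=\varepsilon$ and $\int a(x,\cdot)^2\le2n$ to get
$$\mathbb E[\bar a(Z_i,Z_{i+1});\Omega_i]=\int a_2(x)a(x,y)^2-\int a_2a_1^2\ge B-2n\varepsilon-1.$$
Lag one occurs in $S$ with probability $t/n$, and each other lag occurs at most once. Thus $\mathbb E[S;\Omega]\ge B/3-n\varepsilon-1-C\sqrt B$, which implies
$$B\le6\,\mathbb E[S;\Omega]+6n\varepsilon+C.\tag{C.9}$$

*Step 3: second moments.* For $1\le\ell\le\ell'$, the Markov property and Lemma C.2 give
$$\begin{aligned}\big|\mathbb E[\bar a(Z_i,Z_{i+\ell})\,\bar a(Z_i,Z_{i+\ell'});\Omega_i]\big|&\le\|(a_1a_2+e_\ell)\bar a\|\,\rho^{\ell'-\ell}\|\bar a\|\\&\le(1+2n\rho^{\ell-1})\rho^{\ell'-\ell}B.\end{aligned}$$
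The sum over $\ell\le\ell'\le n$ is at most $CnB$. The same holds for negative lags.

If $\mathcal J$ is a uniformly chosen subset of fixed size, then $\mathbb E(\sum_{j\in\mathcal J}z_j)^2\le(\sum_jz_j)^2+\sum_jz_j^2$ for any real numbers $z_j$. Apply this given the chain and $\pi(n)$, and split the full sum into positive and negative lags. This yields $\mathbb E[S^2;\Omega]\le CnB$.

Under $\mathsf P$ the first argument of $\bar a$ is independent of the chain. So $\int S\,d\mathsf P=0$, and (A2) gives $\int S^2d\mathsf P\le CnB$ in the same way.

*Step 4: conclusion.* Let $\mathsf Q'\le\mathsf Q$ be the law of $(\zeta_n,(\zeta_1,\dots,\zeta_t))$ restricted to $\Omega$. Let $d$ be the $L^2$ distance between square roots of densities. Then $d^2(\mathsf Q,\mathsf P)\le I_t$ and $d^2(\mathsf Q',\mathsf Q)\le\mathbb P(\Omega^c)\le2\varepsilon$. The Cauchy–Schwarz inequality and (C.8) give
$$\begin{aligned}\mathbb E[S;\Omega]^2=\Big(\int S\,d(\mathsf Q'-\mathsf P)\Big)^2&\le2d^2(\mathsf Q',\mathsf P)\int S^2\,d(\mathsf Q'+\mathsf P)\\&\le C(I_t+\varepsilon)nB\le CD_nB.\end{aligned}$$
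Inserting this in (C.9) gives $B\le C\sqrt{D_nB}+cD_n+C$, and hence $B\le C(1+D_n)$. With (C.8) we conclude that $H_n\le B+H'\le C(1+D_n)$. ∎

### C.4 Proof of Theorem 4.5

For fixed $f$, the loss of a symmetric estimator is a symmetric function of the $U_i$, or of the $(U_i,\xi_i)$. Part 1 therefore follows from Corollary 4.2.

For part 2 let $\hat f$ be the estimator of Proposition 3.1, and let $L_n$ and $D_n$ refer to $(U_i)$. In the regression model put $T=\log_+L_n(U_1,\dots,U_n)$. In the density model put, with $0/0=0$,
$$T=\inf_{g\in\mathcal F}\Big\{\log_+\frac{L_n(X_1,\dots,X_n)}{\prod_ig(X_i)}+n\|\hat f-g\|^2\Big\}.$$
The infimum may be restricted to a countable subset which is dense in the uniform norm, so $T$ is measurable. With a constant $\kappa_1$ chosen below, define
$$\tilde f=\hat f+(\kappa_1R_n+T/n)^{1/2}\varphi_1.$$
For iid. data and any $f\in\mathcal F$, Markov's inequality and (C) give $T\le x+\kappa(nR_n+x)$ with probability at least $1-2e^{-x}$. In the density model this follows by taking $g=f$. Since $nR_n\ge1$, the estimator $\tilde f$ is deviation-optimal.

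Now let the $U_i$ be dependent. Take $f=0$ in the regression model and $f=1$ in the density model. We claim that
$$\mathbb ET\ge D_n-\kappa_2nR_n-n\,\mathbb E\|\hat f-f\|^2,\tag{C.10}$$
where $\kappa_2$ depends on $p$, $r$ and $\rho$ only. In the regression model this is clear, because $\mathbb ET\ge D_n$.

In the density model $X_i=U_i$. For $g=1+h$ we have $\log g\le h$ and $\|\hat f-g\|^2\ge\|h\|^2/2-\|\hat f-1\|^2$. With $\bar\varphi_j=n^{-1}\sum_i\varphi_j(U_i)$, this gives
$$T\ge\log L_n-n\|\hat f-1\|^2-n\sup_{h\in\mathcal E}\sum_j\big(h_j\bar\varphi_j-h_j^2/2\big).$$
Add the non-negative term $R_n(r^2-\sum_jj^{2p}h_j^2)/2$ inside the supremum and maximise coordinatewise. The supremum is then at most
$$\frac{R_nr^2}2+\frac12\sum_j\frac{\bar\varphi_j^2}{1+R_nj^{2p}}.$$
By (A2), $n\,\mathbb E\bar\varphi_j^2\le(1+\rho)/(1-\rho)$. Moreover $\sum_j(1+R_nj^{2p})^{-1}\lesssim R_n^{-1/(2p)}=nR_n$. This proves (C.10).

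Choose $\kappa_1=\kappa_2+2$. Since $\|\tilde f-\hat f\|^2=\kappa_1R_n+T/n$, inequality (C.10) and Theorem 4.1 give
$$2\,\mathbb E\|\tilde f-f\|^2+3\,\mathbb E\|\hat f-f\|^2\ge2R_n+\frac{D_n}n\ge R_n+\frac{H_n}{Cn}.$$
For each $n$ take whichever of $\hat f$ and $\tilde f$ has the larger risk at $f$. The resulting sequence is deviation-optimal and satisfies part 2. ∎
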